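# Fair Diversification at the Optimal Ratio in Fixed-Parameter Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fair Max-Min Diversification asks for a set of points that meets a quota in each of $m$ groups and has the largest possible minimum distance. We give a deterministic 2-approximation with perfect fairness that runs in time $f(m)\,n^{O(1)}$. The exponent is an absolute constant, and $f$ is computable but very large. Groups may overlap, and quotas may be lower and upper bounds of any size. In an extended metric space with factor $c\in(0,2]$, the ratio is $2/c$. We obtain the same ratio for the bases of a rank-$k$ matroid in time $f(k)\,n^{O(1)}$. For $c<2$, neither ratio can be improved in the stated time, assuming $\mathrm{P}\ne\mathrm{NP}$ and $\mathrm{FPT}\ne\mathrm{W}[1]$ respectively.

## 1 Introduction

A library filling a display shelf wants books that differ from one another, and it also wants each language, period and genre to receive its share. Fair Max-Min Diversification models this task: choose points that meet a quota in each of $m$ groups, so that the two closest are as far apart as possible. The example departs from the basic model in three ways. A book belongs to several groups, the shares need not be exact numbers, and a dissimilarity such as squared Euclidean distance obeys the triangle inequality only up to a constant factor.

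Gao [2024] considers these three modifications separately and leaves their combinations open. That report also asks how close an algorithm with perfect fairness can come to the lower bound of 2, and whether the FairSwap algorithm can be carried beyond two groups. We determine the best ratio for every combination, among algorithms with running time $f(m)\,n^{O(1)}$.

1. With overlapping groups, lower and upper quotas, and an extended metric with factor $c$, there is a $2/c$-approximation with perfect fairness in time $f(m)\,n^{O(1)}$ (Theorem 2).
2. For the bases of a rank-$k$ matroid given by an independence oracle, there is a $2/c$-approximation in time $f(k)\,n^{O(1)}$ (Theorem 3).
3. For $c<2$, both ratios are optimal under the assumptions in the abstract (Theorem 4).

For ordinary metrics, the best earlier ratios we know of were 6 in time $f(m)\,n^{O(1)}$ and 4 in time $f(k)\,n^{O(1)}$, where $k$ is the solution size.

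The main difficulty is to keep the exponent fixed. At ratio 2, no distance can be spent on thinning the input to a small search space. We prove a structure theorem instead (Lemma 2). When one point is needed from each group, either a solution can be assembled directly, or the instance splits, apart from a small exceptional set, into small pieces that barely overlap.

Our function $f$ comes from Ramsey's theorem and a regularity lemma, and is far too large for practical use. We do not obtain polynomial time when $m$ is part of the input.

### Paper Organization

Section 2 defines the problem, and Section 3 reviews earlier work. Section 4 solves the case of one point per group. Section 5 uses it to handle arbitrary quotas and overlapping groups, and Section 6 uses it for matroids. Section 7 lists open questions. The Appendix contains a regularity argument and the lower bounds.

## 2 Definitions

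### 2.1 Extended Metric Space

**Definition 1 (Extended Metric Space).** Let $\mathcal X$ be a set of $n$ points, and let $d$ be a symmetric function that is positive on distinct points. Then $(\mathcal X,d)$ is an *extended metric space with factor* $c\in(0,2]$ if all distinct $u,v,w$ satisfy
$$c\cdot d(u,w)\le d(u,v)+d(v,w).$$

Metrics have $c=1$, and squared Euclidean distances have $c=1/2$. We assume that $c$ and the distances are given rational numbers.

### 2.2 Fair Max-Min Diversification with All Three Modifications

**Definition 2.** The input is an extended metric space, arbitrary groups $\mathcal X_1,\dots,\mathcal X_m\subseteq\mathcal X$, and integers $0\le k_i^-\le k_i^+\le n$. A set $S$ is *fair* if $k_i^-\le|S\cap\mathcal X_i|\le k_i^+$ for all $i$. The goal is a fair set maximizing
$$div(S)=\min_{u,v\in S,\ u\ne v}d(u,v),$$
where $div(S)=\infty$ if $|S|\le1$. The optimum is denoted $l^*$.

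Exact quotas are the case $k_i^-=k_i^+=k_i$. The $\beta$-fairness constraints are the case $k_i^-=\lceil\beta k_i\rceil$, $k_i^+=n$. A total size can be prescribed by adding $\mathcal X$ as a group.

### 2.3 Approximation Ratio and Running Time

An *$\alpha$-approximation with perfect fairness* returns a fair set $S$ with $div(S)\ge l^*/\alpha$ whenever a fair set exists.

A quantity is *bounded* if it is at most a computable function of the parameter ($k$ or $m$) and of any accuracy constants in use. *FPT time* means a bounded multiple of $n^{O(1)}$, with an absolute exponent. To *guess* one of a bounded number of objects means to try them all. Our algorithms check their outputs, so only the run with correct guesses needs a correctness proof.

### 2.4 Conflict Graph and Packings

In a graph, $N[v]$ is the closed neighborhood of $v$, and $N[S]=\bigcup_{v\in S}N[v]$.

**Definition 3 (Packing).** A vertex set $O$ is a *packing* if $|O\cap N[v]|\le1$ for every vertex $v$. A vector $x\ge0$ is a *fractional packing* if $x(N[v])\le1$ for every $v$.

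For $\gamma>0$, the *conflict graph* $G_\gamma$ joins distinct points $u,v$ when $d(u,v)<c\gamma/2$.

**Lemma 1.** *Independent sets of $G_\gamma$ have diversity at least $c\gamma/2$. Every set of diversity at least $\gamma$ is a packing of $G_\gamma$.*

*Proof.* The first statement is immediate. Let $o,o'\in N[v]$ be distinct. If $v\in\{o,o'\}$, then $d(o,o')<c\gamma/2\le\gamma$. Otherwise $c\cdot d(o,o')\le d(o,v)+d(v,o')<c\gamma$. □

Solutions with at most one point can be tested directly. Otherwise $l^*$ is a pairwise distance, and we try each such distance as $\gamma$. So a $2/c$-approximation follows from solving this graph problem: **find a feasible independent set, given that some unknown packing is feasible.**

## 3 Previous Work

### 3.1 Polynomial Time, Perfect Fairness

For one group in a metric space, the ratio 2 is attainable and cannot be improved unless $\mathrm P=\mathrm{NP}$ [Ravi et al., 1994]. Moumoulidou et al. [2021] introduced the fair problem, with ratio 4 for two groups and $3m-1$ in general. Addanki et al. [2022] reduced the latter to $m+1$ and introduced the ball LP, whose packing constraints we use in Section 5. Adriaens and Tatti [2025] obtained ratio $O(m/\sqrt{\log m})$ when $k\le m$.

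### 3.2 Few Groups or Small Solutions, Perfect Fairness

The closest results are the following. The first four are for ordinary metrics.

| Work | Groups | Ratio | Time |
|---|---|---|---|
| Moumoulidou et al. [2021] | disjoint | 5 | $O(kn+k^2(em)^k)$ |
| Mestre et al. [2026] | disjoint | 4 | $2^{O(k)}n^{O(1)}$ |
| Ansari et al. [2026] | disjoint | 4, and 2 if $m=2$ | $n^{f(m)}$ |
| Mahabadi et al. [2026] | overlapping | 6 | $2^{2^{O(m^2)}}n^{O(1)}$ |
| This paper | overlapping | $2/c$ | $f(m)\,n^{O(1)}$ |

Ansari et al. ask whether ratio 2 is possible for every constant $m$. Theorem 2 gives this with an exponent independent of $m$. Mestre et al., who adapt the augmentation of Haxell [1995], show that the ball LP has gap 4 under perfect fairness. We avoid this gap by using the existence of an integral packing.

### 3.3 Extended Metric Space

Sydow [2014] proved the ratio $2/c$ without fairness constraints. Gao [2024] gave $4/c^2$ for two disjoint groups. That report also drafts an argument for ratio 5 for all $c$. By Theorem 4, this is impossible for $c<2/5$ unless $\mathrm P=\mathrm{NP}$.

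### 3.4 Techniques from Other Work

Aharoni and Haxell [2000] prove the existence of independent representatives from sets that few vertices can dominate. Their argument is topological, and it motivates our formulation and Section 6.

Lemma 3 uses weak regularity [Frieze and Kannan, 1999] and approximate subgraph counting [Duke et al., 1995]. Lemma 8 is the weight-raising method of Bar-Yehuda and Even [1981]. Lemma 9 builds an approximate barycentric spanner in the sense of Awerbuch and Kleinberg [2008]. Bounded exchanges described by count vectors, as in Lemma 11, appear in Mahabadi et al. [2026] and Ansari et al. [2026], who obtain them by separating points of the same group.

## 4 Proof for One Point per Group

**Theorem 1.** *There is a deterministic algorithm* Solve *that takes an $n$-vertex graph and $k$ lists $V_1,\dots,V_k$ of vertices, and runs in time $f(k)\,n^{O(1)}$. It either returns distinct, pairwise non-adjacent vertices $v_i\in V_i$, or fails. It does not fail if some distinct vertices $o_i\in V_i$ form a packing.*

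We may assume that the lists are nonempty and partition the vertex set $V$, with no edges inside a list. To arrange this, make a copy $(v,i)$ of each $v\in V_i$, and join $(v,i)$ to $(v',j)$ when $i\ne j$ and $v'\in N[v]$. The promised packing remains a packing.

A *transversal* $b=(b_1,\dots,b_k)$ has one vertex in each list. We call $b_1$ its *first vertex*, and write $b_B$ for its restriction to $B\subseteq[k]$. Each $v\in V_i$ has *measure* $\mu(v)=1/|V_i|$.

The following example shows the obstacle. Let $k\ge3$ and $V_i=\{i\}\times[N]$. Join $(i,t)$ to $(i+1,t')$ when $t<t'$, with list indices taken modulo $k$. The independent transversals are those with constant $t$, and each is a packing. They are too rare to find by sampling. However, the instance splits into narrow bands of values of $t$. The next lemma says that a similar split is always available.

### 4.1 The Recursion

**Lemma 2 (Splitting).** *For each $k\ge3$ there is a bounded $K=K(k)$ with the following property. Let $\delta\in(0,1)$. In FPT time, plus a bounded number of calls to* Solve *on subsets of fewer than $k$ of the lists, we can find either an independent transversal, or sets $Z,Y_1,Y_2,\ldots\subseteq V$ such that:*

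1. *$\mu(Z)\le\delta$;*
2. *each $Y_j$ has at most $n/(4K)$ vertices, and each vertex lies in at most $K$ of the sets $Y_j$;*
3. *every packing transversal meets $Z$ or is contained in some $Y_j$.*

*Proof of Theorem 1 from Lemma 2.* Let $k_0$ be the initial number of lists, and fix $\delta=(4k_0)^{-k_0}$. For $k\le2$, use exhaustive search. Otherwise apply Lemma 2. If it finds no solution, recurse on each $Y_j$, and on the $k$ instances in which one list $V_i$ is replaced by $V_i\cap Z$. Skip instances with an empty list. Correctness follows from item 3 by induction on $(k,n)$.

*Running Time Analysis.* Suppose Lemma 2 takes $gn^\kappa$ steps and $g$ calls, where $g$ is bounded and $\kappa\ge2$ is absolute. Put $\Pi=\prod_i|V_i|$. We show by induction that the time is at most $F_k\,n^\kappa\,\Pi^{1/k_0}$, for bounded constants $F_k$ that increase with $k$.

- The calls on the sets $Y_j$ use at most a quarter of this allowance, since $\sum_j|Y_j|^\kappa\le Kn\,(n/4K)^{\kappa-1}\le n^\kappa/4$.
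- Each call on $Z$ multiplies $\Pi$ by at most $\delta$. These calls also use at most a quarter, since $k\delta^{1/k_0}\le1/4$.
- The remaining work uses at most half if $F_k=2g(1+F_{k-1})$.

Finally, $\Pi^{1/k_0}\le n$. □

The rest of this section proves Lemma 2, assuming that Solve is correct on fewer lists.

### 4.2 Constants and Hard Pairs

By Ramsey's theorem, choose $K$ so that every coloring of the pairs of a $K$-element set with $4^{k^2}$ colors has a monochromatic $k$-element subset. Put
$$\nu=\frac{\delta}{10kK^2},\qquad \omega=\frac{\nu}{4kK^2}.$$
Next choose $M\ge K$ large enough, in terms of $k$, $K$ and $\omega$, for the first step of Lemma 7. Last, choose $\eta>0$ small enough in terms of all these constants.

The next lemma, proved in the Appendix, gives a bounded description of why most transversals are not independent.

**Lemma 3.** *In FPT time we can find either an independent transversal, or the following:*

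- *a partition of the lists into a bounded number of* parts*;*
- *a set of unordered* hard pairs *of vertices from different lists, where being hard depends only on the two parts;*
- *a set $Z_0$ with $\mu(Z_0)\le\eta$.*

*In the second case, every $v\notin Z_0$ satisfies:*

**(H1)** *The vertices that form a hard pair with $v$ but are not adjacent to $v$ have measure at most $\eta$.*

**(H2)** *At most an $\eta$ fraction of the transversals through $v$ contain no hard pair.*

We say that $u$ is *hard to* $v$ if they form a hard pair.

### 4.3 Algorithm Outline

**Step 1: Hard pairs.** Apply Lemma 3, and stop if it finds a solution.

**Step 2: Pivots.** Start with the single *class* $V_1$. A vertex $z\notin Z_0$ divides a class into two sides: the vertices hard to $z$, and the others. While some class has such a division with both sides of measure at least $\omega$, replace the class by its two sides and call $z$ a *pivot*.

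This produces fewer than $1/\omega$ pivots, and each class is a union of parts. For any two vertices in different classes, some pivot is hard to exactly one of them. For every final class and every $z\notin Z_0$, one side has measure less than $\omega$. Fix such a side and call it the *light side* of $z$ in that class.

Let $Z_1$ be the set of vertices that are hard but not adjacent to some pivot. By (H1), $\mu(Z_1)\le\eta/\omega$.

**Step 3: Witnesses.** For each nonempty $B\subsetneq[k]$ and each choice of parts $P_i\subseteq V_i$ for $i\in B$, call Solve on $(P_i\setminus Z_0)_{i\in B}$. If it returns a set $W$, call $W$ a *witness on* $B$, and call Solve on $(V_j\setminus N[W])_{j\notin B}$. If this second call succeeds, the union is an independent transversal and we stop.

Assume from now on that the algorithm has not stopped.

**Definition 4 (Candidate).** A *candidate* is a transversal $b$ that avoids $Z_0$ and satisfies:

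**(C1)** For each nonempty $B\subsetneq[k]$, some witness on $B$ uses the same parts as $b_B$.

**(C2)** For each $B$, every witness on $B$ contains a vertex with no neighbor in $b_B$.

**(C3)** Each pivot is hard to at most one vertex of $b$.

**Lemma 4.** *Every packing transversal $O$ that avoids $Z_0\cup Z_1$ is a candidate.*

*Proof.* Condition (C1) holds because $O_B$ is a packing transversal of the corresponding call. Let $W$ be a witness on $B$. Its second call failed, so some $w\in W$ is adjacent to some $o_j$ with $j\notin B$. Since $O$ is a packing, $w$ has no neighbor in $O_B$. This is (C2). A vertex of $O$ that is hard to a pivot is adjacent to it, which gives (C3). □

### 4.4 Two Distributions That Cannot Exist

A *fan* is a sequence of $K$ candidates that share a vertex and whose first vertices lie in $K$ different classes. A probability distribution on candidates, or on fans, is *spread* if each vertex $v$ occurs in a sample with probability at most $\mu(v)/\nu$.

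For transversals $a$ and $b$, let $D(a,b)$ be the digraph on $[k]$ with an arc $(i,j)$ whenever $a_i$ is hard to $b_j$. It has no loops. We use two elementary facts.

- An acyclic digraph has a numbering of its vertices that decreases along every arc.
- A digraph on $[k]$ that has a cycle, but none of length less than $k$, is a Hamiltonian cycle with no further arcs.

**Lemma 5.** *Draw $M$ independent samples from a spread distribution. With probability at least $1/2$, both of the following hold.*

**(S1)** *If $a$ and $b$ are candidates in different samples, then $D(a,b)$ has no cycle of length less than $k$.*

**(S2)** *Every transversal whose vertices come from $k$ different samples contains a hard pair. So does every transversal consisting of a pivot and vertices from $k-1$ different samples.*

*Proof.* Fix one sample. By (C1), its candidates have at most $K2^k$ associated witnesses, all avoiding $Z_0$. By (H1), the vertices that are hard but not adjacent to a vertex of one of these witnesses have measure at most $kK2^k\eta$. Another sample contains such a vertex with probability at most $kK2^k\eta/\nu$.

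Suppose it contains none, and let $a$ and $b$ come from the first and second sample respectively. If $D(a,b)$ had a cycle on $B\ne[k]$, then every vertex of the witness for $a_B$ would be hard to a vertex of $b_B$, and hence adjacent to it. This contradicts (C2). So (S1) fails with probability at most $M^2kK2^k\eta/\nu$.

For (S2), note that $k$ specified distinct samples contain the respective vertices $v_1,\dots,v_k$ with probability at most $\nu^{-k}\prod_i\mu(v_i)$. By (H2), the products $\prod_i\mu(v_i)$ sum to at most $\eta$ over the transversals that avoid $Z_0$ and have no hard pair. The same argument applies with a pivot fixed. So (S2) fails with probability at most $(1+1/\omega)M^k\eta/\nu^k$. Both bounds are at most $1/4$ for small $\eta$. □

**Lemma 6.** *For each class $C$, there is no spread distribution on the candidates whose first vertex lies in $C$.*

*Proof.* Suppose there is one, and keep $K$ of the $M$ samples. The probability that the first vertex of one of them lies on the light side, in $C$, of a vertex of another is at most $K^2k\omega/\nu=1/4$. Fix an outcome in which this does not happen and (S1) and (S2) hold.

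By the choice of $K$, there are samples $b^1,\dots,b^k$ for which $D(b^s,b^t)$ is the same digraph $D$ for all $s<t$. If $D$ were acyclic, take a permutation $s$ of $[k]$ that decreases along its arcs. The transversal $(b_i^{s(i)})_i$ would have no hard pair, contrary to (S2). So, by (S1), $D$ is a Hamiltonian cycle.

Let $i$ be the successor of 1 on $D$, and put $z=b_i^2$. Then $b_1^1$ is hard to $z$. However, $b_1^3$ is not, because $k\ge3$ implies that $(i,1)$ is not an arc. One of these two vertices lies on the light side of $z$, a contradiction. □

The next lemma is the heart of the proof. It shows that a typical vertex of a solution almost determines the class of the first vertex.

**Lemma 7.** *There is no spread distribution on fans.*

*Proof.* Suppose there is one, and fix $M$ samples satisfying (S1) and (S2). Write sample $s$ as $(b^{s,1},\dots,b^{s,K})$.

*Making the samples uniform.* By the pigeonhole principle and Ramsey's theorem, we can keep $k$ samples, renumbered $1,\dots,k$, such that:

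- the shared vertex of each lies in the same list $V_{i^*}$;
- whether a given pivot is hard to $b_i^{s,r}$ does not depend on $s$;
- for $s<t$, the digraph $D(b^{s,r},b^{t,r'})$ depends only on $(r,r')$.

The number of colors here depends only on $k$, $K$ and $\omega$, which justifies the choice of $M$. By the choice of $K$, we can then keep $k$ values of $r$, renumbered $1,\dots,k$, so that this digraph is a fixed $D^+$ when $r<r'$ and a fixed $D^-$ when $r>r'$.

Given a permutation $r$ of $[k]$, call an arc $(i,j)$ *active* if it lies in $D^+$ and $r(i)<r(j)$, or if it lies in $D^-$ and $r(i)>r(j)$. Apply (S2) to the transversal $(b_i^{s(i),r(i)})_i$. This gives:

$$\text{for all permutations } r,s \text{ of } [k],\text{ some active arc } (i,j) \text{ has } s(i)<s(j). \tag{1}$$

If $D^+$ were acyclic, we could let $s$ decrease along its arcs and take $r=s$, contradicting (1). The same holds for $D^-$, with $r=k+1-s$. By (S1), both are Hamiltonian cycles.

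*The two cycles are equal.* We have $D^+=D(b^{1,1},b^{2,2})$ and $D^-=D(b^{1,3},b^{2,2})$. Since $b^{1,1}_{i^*}=b^{1,3}_{i^*}$, the same arc leaves $i^*$ in both cycles.

Write $D^+$ as $i_1\to\dots\to i_k\to i_1$ with $i_k=i^*$, and set $r(i_t)=k+1-t$. The only arc of $D^+$ that increases $r$ is $(i^*,i_1)$, and it lies in $D^-$. Hence all active arcs lie in $D^-$. By (1) they contain a cycle, so every arc of $D^-$ is active. Thus $D^-$ runs from $i_1$ to $i^*$ through all of $[k]$ with $r$ decreasing. This forces $D^-=D^+$. Call this cycle $D$.

*A pivot breaks the cycle.* The first vertices within a fan lie in different classes. So there are a pivot $z$ and values $r_1,r_2\in[k]$ such that $z$ is hard to $b_1^{s,r_1}$ but not to $b_1^{s,r_2}$. Let $V_i$ be the list of $z$.

Say that a list $j\ne i$ *allows* $r$ if $z$ is not hard to $b_j^{s,r}$. List 1 allows $r_2$. By (C3), every other list allows $r_1$, and any two lists together allow all $k$ values. Hall's theorem therefore gives distinct allowed values $r(j)$ for $j\ne i$.

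The digraph $D-i$ is a path, so we can choose distinct values $s(j)$ that decrease along it. Then $z$ and the vertices $b_j^{s(j),r(j)}$, for $j\ne i$, form a transversal with no hard pair. This contradicts (S2). □

### 4.5 Completing the Split

**Lemma 8.** *Consider a family of candidates or of fans, each with at most $h$ vertices, that has no spread distribution. In FPT time we can find a set of measure at most $h\nu$ that meets every member, for each of the families in Lemmas 6 and 7.*

*Proof.* Give every member weight zero. Call $v$ *saturated* when the members containing it have total weight $\mu(v)$. While some member has no saturated vertex, raise its weight until one of its vertices becomes saturated. After at most $n$ steps, the saturated vertices meet every member.

Let $\Lambda$ be the total weight. If $\Lambda\ge\nu$, normalizing the weights gives a spread distribution. So $\Lambda<\nu$, and the saturated vertices have measure at most $h\Lambda\le h\nu$.

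It remains to search for a member avoiding a given set. Define the *profile* of a vertex to be its part together with its neighbors among the witness vertices. There is a bounded number of profiles. For a transversal avoiding $Z_0$, the profiles determine whether it is a candidate, and they determine the class of its first vertex.

By enumerating tuples of profiles, we can therefore find, for each vertex and class, whether some candidate through that vertex has its first vertex in that class and avoids the given set. This suffices to search both kinds of family. □

*Proof of Lemma 2.* By Lemmas 7 and 8, find a set $Z_2$ of measure at most $kK\nu$ that meets every fan. For each class $C$, let $Y_C$ be the union of the candidates that avoid $Z_2$ and have their first vertex in $C$. The search just described computes these sets.

No vertex lies in $K$ of the sets $Y_C$, since that would give a fan avoiding $Z_2$. Call $C$ *large* if $|Y_C|>n/(4K)$. There are fewer than $4K^2$ large classes. For each of them, Lemmas 6 and 8 give a set $Z_C$ of measure at most $k\nu$ that meets every candidate with first vertex in $C$.

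Output the sets $Y_C$ for the classes that are not large, together with
$$Z=Z_0\cup Z_1\cup Z_2\cup\bigcup_{C\text{ large}}Z_C.$$
For small $\eta$ we have $\mu(Z)\le\eta+\eta/\omega+5kK^2\nu\le\delta$. By Lemma 4, a packing transversal that avoids $Z$ is a candidate. The class $C$ of its first vertex cannot be large, and the transversal lies in $Y_C$. □

## 5 Proof for Arbitrary Quotas and Overlapping Groups

**Theorem 2.** *The problem of Definition 2, in an extended metric space with factor $c\in(0,2]$, has a deterministic $2/c$-approximation with perfect fairness that runs in time $f(m)\,n^{O(1)}$.*

Fix a graph with a fair packing $O$. By Lemma 1, it suffices to find a fair independent set.

Partition the vertices into $q=2^m$ *types* $V_1,\dots,V_q$ according to the groups that contain them. For a vertex set $S$ and $B\subseteq[q]$, let $S_B$ be the vertices of $S$ whose type is in $B$. Let $\#(S)=(|S_1|,\dots,|S_q|)$.

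The quotas and nonnegativity define a polyhedron $P\subseteq\mathbb R^q$ such that $S$ is fair exactly when $\#(S)\in P$. Its constraint matrix has bounded size and entries in $\{0,\pm1\}$. It is enough to find an independent $S$ with $\#(S)\ge z$ for some integer $z\in P$, because extra points can be dropped.

The plan is to grow an independent set greedily. When growth stops, some set of types is nearly matched with $O$. Those types can be repaired by a bounded exchange, which Theorem 1 finds.

### 5.1 A Central Target

**Lemma 9.** *Let $\lambda=1/((q+1)2^q)$. In FPT time we can compute $y\in P$ such that $y_i=x(V_i)$ for all $i$, where $x=\lambda\mathbf 1_O+(1-\lambda)x'$ for some fractional packing $x'$.*

*Proof.* Let $Q$ be the polytope of vectors in $P$ that are the type totals of a fractional packing. It contains $\#(O)$, and we can optimize over it by linear programming.

Choose $p_0\in Q$. While the affine hull of $p_0,\dots,p_{j-1}$ does not contain $Q$, take a linear form $\varphi_j$ that is constant on these points but not on $Q$. Choose $p_j\in Q$ to maximize $|\varphi_j(p_j-p_0)|$. Let $y$ be the average of the at most $q+1$ chosen points.

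Write $\#(O)=p_0+\sum_{j\ge1}\alpha_j(p_j-p_0)$. Applying $\varphi_j$ gives $|\alpha_j|\le1+\sum_{l>j}|\alpha_l|$, so $\sum_j|\alpha_j|\le2^q-1$. Thus all affine coordinates of $\#(O)$ are at most $2^q$, while those of $y$ are at least $1/(q+1)$. It follows that $(y-\lambda\#(O))/(1-\lambda)$ is a convex combination of the $p_j$. Take $x'$ to be a fractional packing with these totals. □

The vector $x$ is a fractional packing. It is used only in the analysis.

### 5.2 Growth

**Lemma 10.** *Let $J\subseteq[q]$ and $V'\subseteq V_J$. Let $(z_i)_{i\in J}$ be nonnegative integers with $z_i\le x(V'_i)+e$, where $e\ge0$. Put $\Gamma=20q^2$ and $L=qe+4q^2\Gamma^q$. In FPT time we can find an independent $S\subseteq V'$ with $|S_i|\le z_i$ for all $i\in J$, such that either all these inequalities are equalities, or some nonempty $B\subseteq J$ satisfies*
$$x\big(V'_B\setminus N[S_B]\big)<L. \tag{2}$$

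*Proof.* Suppose $S$ respects the upper bounds and no $B$ satisfies (2). We show how to increase the count of every type in $J$. Starting from $S=\emptyset$, we repeat this step and trim the counts to $z$, until the target is met or the step fails. This takes at most $n$ successful steps.

*Ordering the types.* We number the types of $J$ as $1,\dots,p$, one at a time. Let $B_t$ be the set of types that remain when position $t$ is filled, and put
$$d_t=x\big(V'_{B_t}\setminus N[S_{B_t}]\big)\ge L.$$
Give position $t$ to the type contributing most to $d_t$. Then $B_t=\{t,\dots,p\}$, and $F_t=V'_t\setminus N[S_{B_t}]$ has $x(F_t)\ge d_t/q$.

*Bounding the blockers.* Let $\deg_s(v)=|N[v]\cap S_{B_s}|$. Since $x$ is a fractional packing,
$$\sum_{v\in V'_{B_s}}x_v\deg_s(v)\le|S_{B_s}|\le x(V'_{B_s})+qe.$$
The vertices with $\deg_s(v)=0$ have total mass $d_s$. Hence
$$E_s:=\sum_{v\in V'_{B_s}}x_v\max\{\deg_s(v)-1,0\}\le d_s+qe\le2d_s.$$

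Let $R_s$ be the largest power of two that is at most $\min(d_1,\dots,d_s)$. The sequence $E_s$ is nonincreasing, so $E_s\le4R_s$. Also $R_1\ge\dots\ge R_p>L/2$. Define
$$A_t=\{v\in F_t:\ \deg_s(v)\le9q^2R_s/R_t\ \text{ for all } s<t\}.$$
By Markov's inequality, each $s<t$ excludes mass at most $R_t/(2q^2)$ from $F_t$. Therefore $x(A_t)\ge R_t/(2q)$.

*Choosing new points.* For $t=p,p-1,\dots,1$, greedily choose $n_t=\Gamma^{p-t}R_t/R_p$ vertices of $A_t$, each outside the closed neighborhoods of all earlier choices. When we choose from $A_t$, the earlier choices cover mass less than
$$q\Gamma^qR_t/R_p\le R_t/(2q),$$
so a vertex is always available.

Insert the chosen vertices and delete their neighbors from $S$. A vertex of $A_t$ has no neighbor in $S$ of type $t$ or later. So type $s$ gains $n_s$ points and loses at most
$$\sum_{t>s}n_t\cdot\frac{9q^2R_s}{R_t}\le\frac{18q^2\,\Gamma^{p-s-1}R_s}{R_p}<n_s.$$

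The procedure needs only the order and the numbers $R_t$. We try all $q!\,(1+\log_2n)^q$ possibilities, which is at most a bounded multiple of $n$. □

### 5.3 Repair

A *state* is a pair $(T,S)$, where $T\subseteq[q]$ and $S\subseteq V_T$ is independent. It is *$\tau$-tight* if
$$|S_i|\le y_i+\tau\ \text{ for all } i\in T,\qquad\text{and}\qquad x(V_T\setminus N[S])\le\tau.$$
The *effect* of a vertex $v$ is $\Delta(v)=\#(\{v\})-\#(N[v]\cap S)$.

We use the following case of the sensitivity theorem of Cook et al. [1986]. Let $A$ be an integer matrix with $r$ columns whose subdeterminants are at most $\Theta$ in absolute value. Suppose $At\le b'$ has an integer solution $t'$, and $At\le b''$ has an integer solution. Then the second system has an integer solution $t''$ with
$$\|t'-t''\|_\infty\le r\Theta\,(\|b'-b''\|_\infty+2).$$

**Lemma 11.** *Let $(T,S)$ be $\tau$-tight. Then $x(N[S]\setminus V_T)\le(q+1)\tau$. Moreover, there are an integer $z\in P$ and a set $U\subseteq O_T$ with*
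$$|S_i|+\sum_{o\in U}\Delta(o)_i\ge z_i\qquad(i\in T).$$
*The quantities $|U|$, $\|z-y\|_\infty$ and $\|\Delta(o)\|_\infty$ for $o\in U$ are bounded in terms of $q$ and $\tau$.*

*Proof.* Tightness and the packing constraints give
$$|S|\ \ge\ x(N[S])\ \ge\ x(N[S]\cap V_T)\ \ge\ \sum_{i\in T}y_i-\tau\ \ge\ |S|-(q+1)\tau. \tag{3}$$
This proves the first statement. With the upper bounds on the $|S_i|$, it also gives $\big||S_i|-y_i\big|\le q\tau$ for $i\in T$.

By Lemma 9,
$$x(N[S]\cap V_T)\le\lambda\,|O_T\cap N[S]|+(1-\lambda)|S|.$$
Combining this with (3) yields $|S|-|O_T\cap N[S]|\le(q+1)\tau/\lambda$. The sets $N[o]\cap S$ for $o\in O_T$ are disjoint, and exactly $|O_T\cap N[S]|$ of them are nonempty. So each has size at most $1+(q+1)\tau/\lambda$, and the effects of the points of $O_T$ are bounded.

Let $z^0_i=|S_i|$ for $i\in T$, and $z_i^0=\lfloor y_i\rfloor$ otherwise. Consider the multiset consisting of:

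- the vectors $\Delta(o)$ for $o\in O_T$;
- the vectors $-\#(\{v\})$ for $v\in S\setminus N[O_T]$;
- for each $i\notin T$, copies of the $i$th unit vector, or of its negative, that sum to $|O_i|-\lfloor y_i\rfloor$ in coordinate $i$.

Adding the whole multiset to $z^0$ gives $\#(O)\in P$.

Introduce one integer variable for each distinct vector. It counts the copies used, and lies between zero and the multiplicity of that vector. Require that $z^0$ plus the chosen vectors lies in $P$. This system is feasible, and its matrix has bounded size and bounded entries.

Since $z^0$ is within bounded distance of $y\in P$, the zero vector satisfies the system after a bounded change of the right-hand side. The sensitivity theorem gives a solution that uses a bounded number of vectors. Let $z$ be the resulting point of $P$, and let $U$ consist of the points whose effects were used. The other vectors are nonpositive on $T$, so the required inequality follows. □

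### 5.4 Algorithm Outline

Compute $y$ and start from the $0$-tight state $(\emptyset,\emptyset)$. From a $\tau$-tight state $(T,S)$, perform the following round.

1. Guess $z$ and the effects of the points of $U$ in Lemma 11. For each point of $U$, form the list of all vertices of $V_T$ with the same effect.
2. Run Solve on these lists to obtain an independent set $U'$. Put $S'=(S\setminus N[U'])\cup U'$.
3. Apply Lemma 10 with $J=[q]\setminus T$, target $(z_i)_{i\in J}$, and $V'=V_J\setminus N[S\cup U']$. Call the result $S''$.
4. If $S''$ meets its target, trim $S'\cup S''$ to the counts $z$ and output it. Otherwise guess a set $B$ satisfying (2), and continue from $(T\cup B,\ S\cup S''_B)$.

*Proof of Theorem 2.* Assume the guesses are correct. The set $U$ is a packing, so Step 2 succeeds by Theorem 1. The set $S'$ is independent, and $|S'_i|\ge z_i$ for $i\in T$.

By Lemma 11, forming $V'$ removes mass at most $(q+1)\tau+|U'|$ from $V_J$. Hence Lemma 10 applies with
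$$e=\|z-y\|_\infty+(q+1)\tau+|U'|,$$
which is bounded. No vertex of $S''$ is adjacent to $S\cup U'$. So an output in Step 4 is independent and fair.

If there is no output, the new state is independent, and its new counts are at most $z_i\le y_i+\|z-y\|_\infty$. Its uncovered mass satisfies
$$x\big(V_{T\cup B}\setminus N[S\cup S''_B]\big)\le\tau+(q+1)\tau+|U'|+L.$$
The new state is therefore $\tau'$-tight, for a $\tau'$ computable from $q$ and $\tau$.

Every round without an output enlarges $T$. When $T=[q]$, the target in Step 3 is empty, so the round produces an output. There are thus at most $q+1$ rounds. Each has a bounded number of guesses and calls Solve on a bounded number of lists. The total time is $f(m)\,n^{O(1)}$, and Lemma 1 gives the ratio $2/c$. □

## 6 Proof for Matroid Constraints

**Theorem 3.** *Let $\mathcal M$ be a matroid of rank $k$, given by an independence oracle, on an extended metric space with factor $c\in(0,2]$. In deterministic time $f(k)\,n^{O(1)}$ we can find a basis whose diversity is at least $c/2$ times the largest diversity of a basis.*

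*Proof.* By Lemma 1, we may assume that a basis $O=\{o_1,\dots,o_k\}$ is a packing of a graph $G$. We seek a basis that is independent in $G$, and use induction on $k$. The case $k=0$ is trivial.

*Building imitations of $O$.* We construct a bounded, sufficiently long sequence of tuples $(w_1^s,\dots,w_k^s)$. Let $Y$ be the set of vertices in the tuples built so far. The *record* of a vertex $v$ specifies which $u\in Y$ have $v\in N[u]$, and which subsets of $Y$ span $v$.

Guess the records of $o_1,\dots,o_k$, and list the vertices with each record. Solve then gives the next tuple. It is independent in $G$, and $w_i^s$ has the same record as $o_i$.

We claim that the final $Y$ contains a nonempty set $W$, independent in $G$, such that $W\cup O'$ is a basis for some $O'\subseteq O\setminus N[W]$. Given the claim, we guess $W$ and recurse on $G-N[W]$, with the matroid $\mathcal M/W$ restricted to these vertices. The set $O'$ is a basis and a packing of this smaller instance.

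*Proof of the claim.* Define $\pi_s(i)=j$ if $o_j\in N[w_i^s]$, and $\pi_s(i)=i$ if there is no such $j$. This is well defined because $O$ is a packing. Color $s$ by $\pi_s$ and by the matroid dependencies in the indexed family $(w_1^s,\dots,w_k^s,o_1,\dots,o_k)$. Keep $k(k+1)$ indices of one color, and write $\pi$ for their common map. Divide them into $k$ consecutive blocks of $k+1$ indices.

Let $F_{i,t}$ be the span of the vertices $w_i^s$ with $s$ in block $t$. One of these $k+1$ vertices is spanned by its predecessors in the block. Equality of records shows that these predecessors span $o_i$, and then that they span every $w_i^s$ from a later block. Hence
$$o_i\in F_{i,k}\subseteq F_{i,t}\qquad\text{for all } i,t. \tag{4}$$

Let $I$ be the vertex set of a cycle of $\pi$, possibly a fixed point, and put $O'=\{o_j:j\notin I\}$. For $i\in I$ and every retained $s$, the set $N[w_i^s]$ avoids $O'$. If $(w_i^s)_{i\in I}$ is independent in $\mathcal M/O'$, take it as $W$.

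Otherwise, since the color is constant, there is one $i\in I$ such that $w_i^s$ is spanned by $O'$ and $(w_j^s)_{j\in I\setminus\{i\}}$ for every retained $s$. Thus $O'$ and the flats $F_{j,k}$, for $j\in I\setminus\{i\}$, span $F_{i,k}$. By (4) they span all of $O$.

Assign distinct blocks $t(j)$ to the indices $j\in I\setminus\{i\}$, with $t(\pi(j))<t(j)$ whenever $\pi(j)\ne i$. This is possible because removing $i$ breaks the cycle. Let $W_0$ consist of the vertices $w_j^s$ with $j\in I\setminus\{i\}$ and $s$ in block $t(j)$. By (4), $W_0\cup O'$ spans the matroid.

The set $W_0$ is independent in $G$. Indeed, take two of its vertices $w_j^s$ and $w_{j'}^{s'}$ with $s<s'$. If $w_{j'}^{s'}\in N[w_j^s]$, then equality of records gives $o_{j'}\in N[w_j^s]$, so $j'=\pi(j)$. But the block of $\pi(j)$ precedes that of $j$, which contradicts $s<s'$. Any basis of $\mathcal M/O'$ inside $W_0$ now serves as $W$. □

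## 7 Conclusion and Open Questions

### 7.1 Conclusion

For algorithms with running time $f(m)\,n^{O(1)}$, and assuming $\mathrm P\ne\mathrm{NP}$, the best ratio for Fair Max-Min Diversification is exactly $2/c$. This is the ratio of the problem without fairness constraints. It is unaffected by perfect fairness, overlapping groups and upper quotas. Assuming $\mathrm{FPT}\ne\mathrm W[1]$, the same threshold holds for matroids when the parameter is the rank.

### 7.2 Open Questions

- Is there a polynomial-time 2-approximation in metric spaces when the groups are disjoint and $m$ is part of the input? Theorem 2 rules out a W[1]-hardness proof, with parameter $m$, for any ratio of 2 or more, unless $\mathrm{FPT}=\mathrm W[1]$.
- Can the function in Theorem 1 be reduced to $2^{k^{O(1)}}$? This would require replacing the regularity and Ramsey arguments in Lemma 2.

## 8 Appendix

### 8.1 Proof of Lemma 3

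For $u,v$ in different lists, let $A(u,v)$ be 1 if they are non-adjacent and 0 otherwise. Given a partition of the lists, let $\bar A(u,v)$ be the average of $A$ over the parts of $u$ and $v$. For a uniformly random transversal, put
$$\rho=\mathbb E\prod_{i<j}A(v_i,v_j),\qquad\bar\rho=\mathbb E\prod_{i<j}\bar A(v_i,v_j).$$
Thus $\rho$ is the fraction of transversals that are independent.

*Estimating $\rho$.* For any $\theta>0$, we can find in FPT time a partition with a bounded number of parts and $|\rho-\bar\rho|\le\theta$. To see this, put $\theta_0=\theta/k^2$ and $F=A-\bar A$, and start with the lists as parts. Suppose that for some pair of lists, with $u,u'$ uniform in the first and $v,v'$ uniform in the second,
$$\mathbb E\,F(u,v)F(u,v')F(u',v)F(u',v')>\theta_0^4. \tag{5}$$
Then some fixed $u',v'$ satisfy $|\mathbb E_{u,v}F(u,v)F(u,v')F(u',v)|>\theta_0^4$. Refine the parts by adjacency to $u'$ and $v'$.

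The function $F(u,v')F(u',v)$, with the old $F$, is constant on pairs of new parts and has absolute value at most 1. By Cauchy–Schwarz, the refinement increases $\sum_{i<j}\mathbb E\,\bar A(v_i,v_j)^2$ by at least $\theta_0^8$. This sum is at most $k^2$, so (5) fails for all pairs after a bounded number of refinements.

Two applications of Cauchy–Schwarz now give $|\mathbb E\,F(u,v)\phi(u)\psi(v)|\le\theta_0$ whenever $|\phi|,|\psi|\le1$. Replacing $A$ by $\bar A$ one pair of lists at a time yields $|\rho-\bar\rho|\le\theta$. We compute $\bar\rho$ by summing over tuples of parts.

Apply this with
$$\zeta=\frac{\eta^2}{4k^2},\qquad\xi=\frac{\zeta^{k^2}\eta^2}{4k},\qquad\theta=\frac{\xi}{2k+2}.$$

*Case $\bar\rho\ge\xi$.* Fix the vertices of a transversal one list at a time. For each possible vertex, estimate the fraction of independent completions by the same method, and choose the largest estimate. The true fraction starts at $\xi-\theta$ or more, and falls by at most $2\theta$ at each step. It is positive at the end, so the resulting transversal is independent.

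*Case $\bar\rho<\xi$.* Declare $\{u,v\}$ hard when $\bar A(u,v)\le\zeta$. A transversal with no hard pair has $\prod\bar A\ge\zeta^{k^2}$, so these transversals form a fraction at most $\eta^2/(4k)$. By Markov's inequality, the vertices violating (H2) have measure at most $\eta/4$.

Between any two lists, at most a $\zeta$ fraction of the pairs are both hard and non-adjacent. So the vertices violating (H1) have measure at most $k^2\zeta/\eta=\eta/4$. Both conditions can be tested in FPT time. Let $Z_0$ be the set of vertices that violate either one. □

### 8.2 Lower Bounds

These are the standard reductions, with the first adapted from Ravi et al. [1994].

**Theorem 4.** *Fix a rational $c\in(0,2)$ and $\alpha<2/c$.*

1. *An $\alpha$-approximation in time $f(m)\,n^{O(1)}$ implies $\mathrm P=\mathrm{NP}$.*
2. *An $\alpha$-approximation in time $f(k)\,n^{O(1)}$, even for one group with quota $k$, implies $\mathrm{FPT}=\mathrm W[1]$.*
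3. *With overlapping groups and $m$ part of the input, deciding whether a fair set exists is NP-complete. So $f$ in Theorem 2 cannot be a polynomial unless $\mathrm P=\mathrm{NP}$.*

*Proof.* Given a graph and $k\ge2$, put distance 1 between adjacent vertices and $2/c$ between other distinct vertices. The left side of the inequality in Definition 1 is at most 2, and the right side is at least 2. So this is an extended metric with factor $c$.

With one group and quota $k$, the optimum is $2/c$ if the graph has an independent set of size $k$, and 1 otherwise. An $\alpha$-approximation decides this question, which is NP-complete and W[1]-hard in $k$ [Downey and Fellows, 1995]. This proves items 1 and 2. The single quota is also a uniform matroid.

For item 3, take an instance of Exact Cover. Use its sets as points, and for each element make a group of the sets containing it, with exact quota 1. The fair sets are the exact covers. □
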